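# Provable Learning from Long Hindsight Instructions

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from hindsight instruction, an agent responds to an instruction, and a teacher says which instruction the response would have suited. Misra, Pacchiano and Schapire (2024) obtain $\sqrt T$ regret when the teacher has low rank. However, a teacher of rank $d$ conveys at most $\log d$ nats about a response, so even a list of independent attributes has exponential rank. We ask what happens when only each *next token* has rank $d$. For instructions of $H$ tokens and a model class $\mathcal F$, we obtain regret $O\big(\sqrt{dT\log|\mathcal F|\log(HT)}\big)$. Length thus costs only a logarithm, whereas learning from rewards can take exponentially many rounds.

Long instructions can be so improbable that every agent has small regret, so we also study a scale-free regret. Competing with the best response then takes exponentially many rounds. The agent can still compete with the hidden response that the user intended, with regret $\widetilde O\big(\sqrt{dCT\log|\mathcal F|}\big)$, where $C\le d\log(H+1)$ is the teacher's capacity. This is optimal up to logarithms when $C=O(\sqrt d)$.

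## 1 Introduction

Describing what a robot did is easier than demonstrating what it should have done, and a description says more than a score. This is the case for training agents with hindsight labels (Nguyen et al., 2021). Misra et al. (2024) formalized the setting. The agent receives a context $s$ and an instruction $x$, chooses a response $y$, and hears a description $x'\sim P(\cdot\mid y,s)$. Its hidden reward is $P(x\mid y,s)$. When $P(x\mid y,s)=f(x)^\top g(y,s)$ for a known embedding $g\in\mathbb R^d$, their algorithm LORIL has regret $\widetilde O(\sqrt{dT\log|\mathcal F|})$.

This assumption limits how much the teacher can say. A teacher who reports $m$ independent binary attributes of a trajectory has rank $2^m$, and the bound for LORIL is vacuous for $2^m$ rounds. Yet each word of such a report depends on the trajectory in a simple way. We therefore ask: *is it enough for the teacher to have low rank one token at a time?*

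We show that it is. A teacher has *token rank* $d$ if each next-token distribution is linear in $g(y,s)\in\mathbb R^d$. The coefficients may depend arbitrarily on the preceding tokens.

Our first result keeps the original protocol and the original regret. It extends the guarantee of LORIL from rank $d$ to token rank $d$, with logarithmic dependence on the instruction length $H$ (Theorem 4). Earlier results apply to such teachers in two ways. LORIL pays for the rank of whole instructions, which can be exponential in $d$. General reinforcement learning bounds (Agarwal and Zhang, 2022) treat tokens as steps and pay polynomially in $H$.

Our second result concerns teachers with many ways to say the same thing. Here every reward is exponentially small, so responses must be compared by ratios of probabilities. We let each instruction describe a hidden response that the user has in mind. The teacher may never utter the requested instruction, and the agent cannot explore the exponentially many prefixes. Indeed, it cannot find the best response (Proposition 2). It can nevertheless do as well as the intended response (Theorem 5). The additional price is the square root of the information in an instruction, and this price is necessary (Theorem 3).

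Both upper bounds come from one new decoupling inequality (Lemma 6). The algorithms follow known templates. We discuss these and other related work in Section 6.

## 2 Preliminary and Overview

**Notation.** The sets of contexts $\mathcal S$, responses $\mathcal Y$ and tokens $\mathcal V$ are finite. Instructions lie in $\mathcal X=\mathcal V^H$, with padding if needed. We write $x^h$ for the $h$-th token of $x$, and $x^{<h}$, $x^{\le h}$ for its prefixes. Let $a\wedge b=\min(a,b)$ and $\langle p,v\rangle=\sum_a p(a)v(a)$. The squared Hellinger distance is $D^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$. It satisfies $\mathrm{TV}\le D$ and $D^2\le\mathrm{KL}$. We assume $T\ge3$ and $|\mathcal F|\ge 2$.

**Teacher Model.**

**Assumption 1 (Token rank $d$).** The agent knows an embedding $g:\mathcal Y\times\mathcal S\to\mathbb R^d$ and a finite class $\mathcal F$. For each $f\in\mathcal F$, prefix $u$, response $y$ and context $s$,
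$$p_f(a\mid u,y,s)=f(ua,s)^\top g(y,s)$$
is a distribution over $a\in\mathcal V$. Let $P_f(x\mid y,s)=\prod_{h}p_f(x^h\mid x^{<h},y,s)$. The teacher is $P_\star=P_{f^\star}$ for some $f^\star\in\mathcal F$.

The case $H=1$ contains the model of Misra et al. We also let $f$ depend on the context, and we need no norm bounds.

Since $P_f(x\mid y,s)$ is a homogeneous polynomial of degree $H$ in $g(y,s)$, the matrix $P_f(\cdot\mid\cdot,s)$ has rank at most $(H+1)^{d-1}$. We call this its *sentence rank*. We define the *capacity* as the maximal leakage (Issa et al., 2020),
$$C=\max_{f,s}\ \log\sum_x\max_y P_f(x\mid y,s).$$
It bounds the mutual information between a response and its description. It is at most the logarithm of the largest sentence rank (Lemma 10), so $C\le d\log(H+1)$.

**Arbitrary Instructions.** In round $t$ the world picks $(s_t,x_t)$, knowing the teacher and the history. The agent picks $y_t$ and observes $x'_t\sim P_\star(\cdot\mid y_t,s_t)$. As in Misra et al.,
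$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_yP_\star(x_t\mid y,s_t)-P_\star(x_t\mid y_t,s_t)\Big).$$

**Instructions with an Intended Response.** Appending $k$ random filler bits to all descriptions divides $\mathrm{Reg}$ by $2^k$ without making the task easier. Our second setting removes this effect.

The world now picks $s_t$ and a hidden *intended response* $y_t^\dagger$, again adversarially. The instruction is drawn as $x_t\sim P_\star(\cdot\mid y_t^\dagger,s_t)$. The round continues as before, and $y_t^\dagger$ is never revealed. With $\phi(a,b)=(a-b)/(a+b)$ and $\phi(0,0)=0$, we define
$$\mathrm{Duel}(T)=\sum_{t=1}^T\phi\big(P_\star(x_t\mid y_t^\dagger,s_t),\,P_\star(x_t\mid y_t,s_t)\big).$$

To interpret this, suppose a referee chooses between the two responses with odds given by their likelihoods. Then $\mathrm{Duel}$ is the expected number of rounds the agent loses minus the number it wins. Filler does not change it. If each instruction is equally likely under all responses that fit it, and impossible under the others, then $\mathrm{Duel}$ counts the agent's mistakes.

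## 3 Lower Bounds for Long Instructions

We first observe that reward feedback cannot exploit token rank.

**Proposition 1.** For each $m$ there is a class with $H=m$, $d=m+1$, $|\mathcal F|=2^m$ and sentence rank $2^m$ with the following property. For $T\le2^{m-1}$, every agent that observes rewards in place of descriptions has worst-case $\mathbb E\,\mathrm{Reg}(T)\ge T/2$.

The next result explains why $\mathrm{Duel}$ uses the intended response as its benchmark.

**Proposition 2.** In the definition of $\mathrm{Duel}$, replace $P_\star(x_t\mid y_t^\dagger,s_t)$ by $\max_yP_\star(x_t\mid y,s_t)$. For each $m$ there is a class with $H=2m+1$, $d=m+3$ and $|\mathcal F|=2$ on which every agent has worst-case expected regret at least $T/12$ for $T\le2^{m-1}$.

Against the intended response, capacity and token rank multiply.

**Theorem 3.** Let $m\ge1000$, $K\ge m^2$ and $M,N\ge1$ be integers, and let $T=MN^2mK$. There is a class with $d\le252K$, $C\le6m$, $H=O(m^2)$ and $\log|\mathcal F|\le M\log(T+1)$ on which every agent has, in the worst case,
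$$\mathbb E\,\mathrm{Duel}(T)=\Omega\big(\sqrt{KmMT}\big)=\Omega\Big(\sqrt{dCT\log|\mathcal F|/\log T}\Big).$$

The proofs are in Appendix A.

## 4 Provable Learning with Low Token Rank

**Algorithm for Arbitrary Instructions.** We use optimistic posterior sampling (Zhang, 2022; Agarwal and Zhang, 2022), with the likelihood of whole descriptions. Let $M_{f,t}=\max_yP_f(x_t\mid y,s_t)$.

> **Algorithm 1** (parameter $\eta$). In round $t$:
> 1. Draw $f_t$ from $q_t(f)\propto\prod_{\ell<t}\sqrt{P_f(x'_\ell\mid y_\ell,s_\ell)}\;e^{\eta M_{f,\ell}}$.
> 2. Play $y_t=\arg\max_yP_{f_t}(x_t\mid y,s_t)$ and observe $x'_t$.

**Algorithm for Intended Responses.** We use exploration by optimization (Lattimore and György, 2021; Foster et al., 2022; Xu and Zeevi, 2023). A *rule* consists of a policy $\pi(y\mid x)$ and an update $\Psi(\cdot\mid x,y,x')$, which is a distribution on $\mathcal F$ with full support. Given weights $q_t$, the cost of a rule against $(f,y^\dagger)$ is
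$$\Gamma_t(\pi,\Psi;f,y^\dagger)=\mathbb E\Big[\phi\big(P_f(x\mid y^\dagger,s_t),P_f(x\mid y,s_t)\big)-\gamma\log\frac{\Psi(f\mid x,y,x')}{q_t(f)}\Big],$$
where $x\sim P_f(\cdot\mid y^\dagger,s_t)$, $y\sim\pi(\cdot\mid x)$ and $x'\sim P_f(\cdot\mid y,s_t)$.

> **Algorithm 2** (parameter $\gamma$). Let $q_1$ be uniform. In round $t$:
> 1. Find a finite mixture of rules that minimizes $\max_{f,y^\dagger}\mathbb E\,\Gamma_t$ to within $1/T$. Draw $(\pi,\Psi)$ from it.
> 2. Play $y_t\sim\pi(\cdot\mid x_t)$, observe $x_t'$, and set $q_{t+1}=\Psi(\cdot\mid x_t,y_t,x'_t)$.

**Computational Efficiency.** Our results are statistical. Algorithm 1 needs a sampler over $\mathcal F$ and a maximizer over $\mathcal Y$. Algorithm 2 solves a game whose size grows with $|\mathcal X|$, $|\mathcal Y|$ and $|\mathcal F|$.

## 5 Theoretical Analysis

Our main results are the following two bounds, both under Assumption 1. The values of $\eta$ and $\gamma$ are given in Appendix B.

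**Theorem 4 (Arbitrary instructions).** With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}(T)=O\Big(\sqrt{dT\log(|\mathcal F|/\delta)\log(HT)}\Big).$$

**Theorem 5 (Intended responses).** Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Duel}(T)=O\Big(\sqrt{d\,(C+\log T)\,T\log|\mathcal F|\log(HT)}\Big).$$
In particular, $\mathbb E\,\mathrm{Duel}(T)=O\big(d\sqrt{T\log|\mathcal F|}\,\log(HT)\big)$ for every class.

Theorem 4 is optimal up to logarithms, since $H=1$ already contains realizable contextual bandits with $d$ arms (Agarwal et al., 2012). Theorem 5 is optimal up to logarithms in the range covered by Theorem 3.

It matters that one embedding serves all positions. If $g$ could vary with the position, each position could report a Bernoulli outcome for its own group of $d-1$ responses and emit a fixed token for all others. This encodes a bandit with $(d-1)H$ arms, whose regret is $\Omega(\sqrt{dHT})$. So an analysis that treats positions separately cannot prove Theorem 4.

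We now state the inequality that treats them together. Fix a context $s$, a string $x$ and a reference model $f^\circ\in\mathcal F$, abbreviated $\circ$ in subscripts. Write
$$p^y_{f,h}=p_f(\cdot\mid x^{<h},y,s),\qquad Z_k(f,y)=\sum_{h\le k}D^2(p^y_{f,h},p^y_{\circ,h}),\qquad \epsilon_n=\frac{5d\log(3dHn)}n .$$

**Lemma 6 (Decoupling along a string).** Fix distributions $r_1,\dots,r_H$ on $\mathcal V$, a number $\kappa\ge1$ and an integer $n\ge1$. Let $(f,y,\tau,L,v)$ be a finitely supported random tuple with $f\in\mathcal F$, $y\in\mathcal Y$, $\tau\in[H]$, $L\ge1$ and $v_h:\mathcal V\to[-1,1]$. Suppose that always
$$\sum_{h\le\tau}D^2(p^y_{\circ,h},r_h)\le\kappa^2L,\qquad\sum_{h\le\tau}\langle r_h,v_h^2\rangle\le\kappa^2.\tag{1}$$
Let $G=\sum_{h\le\tau}\langle p^y_{f,h}-p^y_{\circ,h},v_h\rangle$, and let $(y',\tau')$ be an independent copy of $(y,\tau)$. Then
$$\mathbb E[1\wedge|G|]\le3\kappa\Big(n\,\mathbb E\big[L\,(1\wedge Z_{\tau'}(f,y'))\big]+\epsilon_n\,\mathbb E[L]\Big).$$

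The left side measures a model's error at a response correlated with that model. The right side measures its error at an independent response, which is what hindsight labels control.

To prove the lemma, we draw $n$ independent responses and extrapolate from those whose cutoff is at least $\tau$. Sorting the sample by cutoff lets a single elliptic potential serve all $H$ positions.

For Theorem 4, $x$ is the requested instruction, and $\tau$ is essentially the first position where the teacher departs from it.

For Theorem 5, consider an agent that samples its response from its posterior over $y^\dagger$. There are two cases. If the instruction depends noticeably on $f$, then hearing it is informative. Otherwise, the agent's own responses lead the teacher to the same kinds of prefixes that the user produces, until a model error becomes visible. We cut off at that point and apply Lemma 6 conditionally on the instruction. The minimax theorem then removes the prior. Full proofs are in Appendix B.

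## 6 Related Work

**Learning from Hindsight and Language Feedback.** Nguyen et al. (2021) give an asymptotic analysis of learning from descriptions. The closest work is Misra et al. (2024), whose protocol we use and whose bound scales with sentence rank. Xu et al. (2025) study general language feedback through a transfer eluder dimension. They show that such feedback can be exponentially better than rewards, for example when it locates the first wrong step of a solution. Proposition 1 is a simple separation of the same kind.

**Posterior Sampling and Decoupling.** Decoupling for linear rewards goes back to Russo and Van Roy (2016) and Zhang (2022). Li et al. (2026) give high-probability bounds for the latter's algorithm. Agarwal and Zhang (2022) decouple each step of a Markov decision process in Hellinger distance, which gives bounds polynomial in the horizon. Our passage from one-round inequalities to regret follows these works and those cited for Algorithm 2. Our contribution is the one-round inequalities themselves (Lemmas 6–9) and the lower bounds.

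**Bounds with Weak Dependence on Length.** Cascading bandits (Kveton et al., 2015) also have product rewards and reveal a first failure. Vial et al. (2022) remove polynomial dependence on list length from the leading term, with one unknown parameter shared by all positions. Horizon-free reinforcement learning similarly shares one transition kernel across steps (Wang et al., 2024). In our model the unknown coefficients at different prefixes are unrelated, and only the response is shared. Foster et al. (2024) use sequence-level Hellinger distance to obtain horizon-free bounds for imitation learning, where no exploration is needed.

**Comparisons between Responses.** $\mathrm{Duel}$ has the Bradley–Terry form familiar from dueling bandits (Yue et al., 2012). Our agent sees neither its opponent nor the outcome.

## 7 Conclusion

Low rank is needed only one token at a time. In the original protocol, the length of instructions enters the regret logarithmically. On a relative scale, the agent can match the user's intended response, at a cost governed by the information in an instruction.

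Several questions remain. We do not know whether Theorem 5 is tight for $C\gg\sqrt d$, or how it changes when the user and the teacher describe responses differently. Efficient algorithms and softmax next-token models are also open.

## Appendix A: Lower Bound Proofs

**Proof of Proposition 1.** Let $\mathcal Y=\{0,1\}^m$ and $g(y)=(1,y)$. The teacher indexed by $\theta\in\{0,1\}^m$ says $y\oplus\theta$. The instruction is always $0^m$, so the reward is $\mathbf 1\{y=\theta\}$. For uniform $\theta$, the agent plays $\theta$ within $T$ rounds with probability at most $T2^{-m}\le1/2$. ∎

**Proof of Proposition 2.** The responses are $y_0$ and the pairs $(z,k)\in\{0,1\}^m\times\{0,1\}$. The unknown is a uniform bit $\theta$.

- For $y_0$, the teacher says $0^m$ followed by $m+1$ fair bits.
- For $(z,k)$, it says $m$ fair bits, then $z$, then a final bit. The final bit is $k\oplus\theta$ if the first $m$ bits were $0^m$, and is fair otherwise.

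All token probabilities are linear in $(1,\mathbf 1\{y=y_0\},z,k)$, where we set $z=0$ and $k=0$ for $y_0$.

The user always intends $y_0$, so $x_t=(0^m,z,e)$ for some $z$ and $e$. This has probability $2^{-m}$ under $(z,e\oplus\theta)$ and at most $2^{-m-1}$ under every other response. Every other response therefore costs at least $1/3$.

The observations are independent of $\theta$ until the description of some $y\ne y_0$ starts with $0^m$. In any given round, this has not yet happened with probability at least $1/2$. In that case the agent misses the best response with probability at least $1/2$. ∎

**Proof of Theorem 3.** Put $Q=250$, $\lambda=2/m\le1/(2Q)$, $U=Q^{-m^2}$ and $T_0=NmK$.

*The base teacher.* An instruction consists of blocks $0,\dots,m$, each holding $m$ symbols from $[Q]$, followed by one bit. Each symbol takes two tokens: a binary flag, then the symbol.

A response is a tuple $(i,b,k,e)$ with $b\in[Q]^m$. It is either *safe*, with $i=k=e=0$, or *risky*, with $i\in[m]$, $k\in[K]$ and $e\in\{0,1\}$. The $j$-th flag of block $i'$ equals 1 with the following probability.

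| | $b_j<Q$ | $b_j=Q$ |
|---|---|---|
| $i'\ne i$ | $1/Q$ | $1/Q$ |
| $i'=i=0$ | $0$ | $1$ |
| $i'=i\ge1$ | $\lambda$ | $1-\lambda$ |

After flag 1 the symbol is $Q$. Otherwise it is $b_j$ if $i'=i$ and $b_j<Q$, and uniform on $[Q-1]$ in the remaining cases. The final bit is fair for safe responses and equals $e$ for risky ones.

*The class.* There are $M$ groups of $N$ contexts. In each group, a model either uses the base teacher throughout or picks a triple $(s^*,i^*,k^*)\in[N]\times[m]\times[K]$. In the *special* context $s^*$, responses with $k=k^*$ have every flag probability in block $i^*$ lowered by $\lambda(1-1/Q)$. All other contexts are *ordinary*. Thus $|\mathcal F|=(T_0+1)^M$.

Token probabilities are linear in $1$, $e$, and the indicators $\mathbf 1\{k=k'\}$ and $\mathbf 1\{i=i',b_j=a\}$. Hence $d\le252K$.

At most $2Q^{m(m+1)}$ strings can occur. Outside a response's own block, each symbol has probability $1/Q$, except in at most one block where it has probability at most $(1+\lambda)/Q$. So each string has probability at most $\exp(2)\,U$, which gives $C\le6m$.

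*The world.* Each context appears $T_0$ times, in a fixed order. In an ordinary context the user intends a safe response with uniform $b$.

In a special context the user intends $(i^*,b,k^*,e)$ with $e$ fair. The $b_j$ are independent, equal to $Q$ with probability $\alpha$, and otherwise uniform on $[Q-1]$. We choose $\alpha$ so that
$$(1-\alpha)\lambda/Q+\alpha(1-2\lambda+\lambda/Q)=1/Q,$$
which gives $0<\alpha\le2/Q$.

In both cases the symbols and the final bit of the instruction are independent and uniform. Instructions therefore reveal nothing about the model.

*Losses.* In an ordinary context the intended response has likelihood $U/2$. Safe responses have likelihood at most $U/2$, so their loss is nonnegative. Risky ones have likelihood at most $(1-\lambda)^mU\le U/7$, so their loss is at least $1/2$.

In a special context, let $w$ be the probability, given $b$, that block $i^*$ of the instruction equals $b$. On that event the intended response has likelihood $wU$. A union bound gives
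$$\mathbb E[1-w]\le m(\lambda/Q+2\lambda\alpha)\le10/Q.$$
By concavity, $\phi(w,\frac12)\ge\frac13-\frac43(1-w)$. Therefore
$$\mathbb E\,\phi\big(P_\star(x_t\mid y_t^\dagger,s_t),U/2\big)\ge\mathbb E\big[\phi(w,\tfrac12)-2(1-w)\big]\ge\tfrac13-\tfrac{10}3\cdot\tfrac{10}Q=\tfrac15.$$
Safe responses still have likelihood at most $U/2$. So the expected loss of the round is at least $\frac15-2\Pr(y_t\text{ is risky})$.

*Information.* Fix a group, and fix the model on all other groups. Let $\rho$ be the expected number of risky plays in this group when it has no special context. We compare this null case with a triple $(s^*,i^*,k^*)$, using $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$.

Only plays in $s^*$ with $k=k^*$ contribute to the divergence. Such a play contributes at most $m\cdot2Q\lambda=4Q$ if $i=i^*$, and at most $m\cdot4Q\lambda^2=16Q/m$ otherwise. Averaged over the $T_0$ triples, the divergence between the laws of the agent's observations is at most $20Q\rho/T_0$.

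By Pinsker's and Jensen's inequalities, the expected number of risky plays in the special context, averaged over triples, is at most
$$\rho+\sqrt{10Q\rho T_0}\le T_0/20+(1+50Q)\rho.$$

Now let each group independently receive a uniform triple with probability $\varepsilon=1/(201Q)$, and no triple otherwise. The expected loss in each group is at least
$$(1-\varepsilon)\rho/2+\varepsilon\big(T_0/10-(2+100Q)\rho\big)\ge\varepsilon T_0/10.$$
Summing over groups gives $\Omega(MT_0)=\Omega(\sqrt{KmMT})$. ∎

## Appendix B: Regret Bounds with Low Token Rank

We omit the context when it is fixed. We will use the inequality
$$a\le2b+2(\sqrt a-\sqrt b)^2\qquad(a,b\ge0).\tag{2}$$

### B.1 Proof of Lemma 6

By Lemma 10 we can choose coordinates, at most $d$ in number, in which every $g(y)$ has entries in $[-1,1]$ and every unit vector is the embedding of a response.

There is a vector $\theta$, determined by $(f,\tau,v)$, such that for every response $z$,
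$$\theta^\top g(z)=\sum_{h\le\tau}\langle p^z_{f,h}-p^z_{\circ,h},v_h\rangle.$$
Thus $G=\theta^\top g(y)$. Evaluating at the unit vectors gives $\|\theta\|^2\le4dH^2$.

Write $(y_0,\tau_0,L_0)=(y,\tau,L)$, and draw $n$ independent copies $(y_j,\tau_j,L_j)$. Set $\lambda=1/(4dH^2n)$ and define
$$\tilde g_j=\frac{g(y_j)}{\sqrt{L_j}},\qquad\Sigma=\lambda I+\sum_{j\ge1:\ \tau_j\ge\tau}\tilde g_j\tilde g_j^\top,\qquad\xi=\|\tilde g_0\|^2_{\Sigma^{-1}}.$$
Let $\zeta_j=Z_{\tau_j}(f,y_j)$ and $S=\sum_{j=1}^n\zeta_j$.

*Extrapolation.* Suppose $S\le1$, and take $j\ge1$ with $\tau_j\ge\tau$. Apply the identity
$$p-q=(\sqrt p-\sqrt q)\big[(\sqrt p-\sqrt q)+2(\sqrt q-\sqrt r)+2\sqrt r\big]$$
with $p=p^{y_j}_{f,h}(a)$, $q=p^{y_j}_{\circ,h}(a)$ and $r=r_h(a)$. Multiply by $v_h(a)$, sum over $h\le\tau$ and $a\in\mathcal V$, and use Cauchy–Schwarz. The first condition of (1) for copy $j$ and the second condition for $v$ give
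$$|\theta^\top g(y_j)|\le\sqrt{\zeta_j}\big(\sqrt{\zeta_j}+2\kappa\sqrt{L_j}+2\kappa\big)\le5\kappa\sqrt{L_j\zeta_j}.$$
Hence $\|\theta\|_\Sigma^2\le25\kappa^2(S+1/n)$, and
$$|G|\le\sqrt{L\xi}\,\|\theta\|_\Sigma\le\tfrac52\kappa\,(\xi+LS+L/n).$$
It follows that, in all cases,
$$1\wedge|G|\le3\kappa\big((1\wedge\xi)+L(1\wedge S)+L/n\big),\tag{3}$$
because the right side exceeds 1 when $\xi>1$ or $S>1$.

*Leverage.* For $i=0,\dots,n$, define $\xi_i$ like $\xi$, with copy $i$ in the role of copy 0. The $\xi_i$ have the same law.

Sort the copies by decreasing $\tau_i$. The matrix defining $\xi_i$ includes all copies that precede $i$. Lemma 11 therefore gives
$$\sum_{i=0}^n(1\wedge\xi_i)\le2d\log\big(1+(n+1)/\lambda\big)\le4d\log(3dHn).$$
So $\mathbb E[1\wedge\xi]\le4d\log(3dHn)/n$. To finish, take expectations in (3) and use $1\wedge S\le\sum_j(1\wedge\zeta_j)$. ∎

### B.2 Arbitrary Instructions

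For a distribution $\nu$ on $\mathcal F\times\mathcal Y$, define the decoupled error
$$I_\circ=\mathbb E\,D^2\big(P_f(\cdot\mid y'),P_\circ(\cdot\mid y')\big),$$
where $f$ and $y'$ are drawn independently from the two marginals of $\nu$.

**Lemma 7.** For every $x$, $\nu$, $f^\circ$ and $n$,
$$\mathbb E_{(f,y)\sim\nu}\big[P_f(x\mid y)-P_\circ(x\mid y)\big]\le81nI_\circ+27\epsilon_n.$$

*Proof.* Given $(f,y)$, put $W_h=\prod_{k>h}p^y_{f,k}(x^k)$ and $v_h(a)=-W_h\mathbf 1\{a\ne x^h\}$. Let
$$G_k=\sum_{h\le k}\langle p^y_{f,h}-p^y_{\circ,h},v_h\rangle=\sum_{h\le k}W_h\big(p^y_{f,h}(x^h)-p^y_{\circ,h}(x^h)\big).$$
Let $k^*$ be the first $k$ with $G_k>1$, or $H$ if there is none. Draw $z\sim P_\circ(\cdot\mid y)$, and let $\tau$ be the first $h$ with $z^h\ne x^h$ or $h=k^*$.

For $h\le k^*$ we have $\Pr(\tau\ge h\mid f,y)=P_\circ(x^{<h}\mid y)$. The sum for the conditional expectation telescopes:
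$$\mathbb E[G_\tau\mid f,y]=P_f(x\mid y)-P_\circ(x^{\le k^*}\mid y)W_{k^*}.$$
The subtracted term equals $P_\circ(x\mid y)$ if $k^*=H$. Otherwise it is at most $\Pr(G_\tau>1\mid f,y)$. Since $G_\tau\le2$, the left side of the lemma is at most $3\,\mathbb E[1\wedge|G_\tau|]$.

Apply Lemma 6 with $\kappa=1$, with $r_h$ the point mass at $x^h$, and with
$$L=1+2\sum_{h\le\tau}\big(1-p^y_{\circ,h}(x^h)\big).$$
Condition (1) holds because $D^2(p,r_h)\le2(1-p(x^h))$ and $v_h(x^h)=0$. Moreover,
$$\mathbb E[L\mid f,y]\le1+2\sum_h\big(P_\circ(x^{<h}\mid y)-P_\circ(x^{\le h}\mid y)\big)\le3.$$
In the independent copy, $z'\sim P_\circ(\cdot\mid y')$ agrees with $x$ before position $\tau'$. So $Z_{\tau'}(f,y')$ is at most the corresponding sum along all of $z'$, and Lemma 12 gives $\mathbb E[1\wedge Z_{\tau'}(f,y')]\le3I_\circ$. Hence $\mathbb E[1\wedge|G_\tau|]\le27nI_\circ+9\epsilon_n$. ∎

**Proof of Theorem 4.** Set
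$$\Lambda=\log(2|\mathcal F|/\delta),\qquad n=\Big\lceil\sqrt{dT\log(HT)/\Lambda}\Big\rceil,\qquad\eta=\frac1{324n}.$$
We may assume $T\ge d\Lambda\log(HT)$, since otherwise the bound is trivial. Then $d,n\le T$, so $\epsilon_n=O(d\log(HT)/n)$.

Let $\mathbb E_t$ condition on the history and on $(s_t,x_t)$. Let $\Delta_t=M_{f^\star,t}-\mathbb E_{f\sim q_t}M_{f,t}$. Let $I_t$ be the decoupled error for the conditional law of $(f_t,y_t)$, with $f^\circ=f^\star$. By Lemma 7, the conditional expected regret of round $t$ is at most $\Delta_t+81nI_t+27\epsilon_n$.

Define
$$\Phi_t=\sum_f\prod_{\ell\le t}\sqrt{\frac{P_f(x'_\ell\mid y_\ell,s_\ell)}{P_\star(x'_\ell\mid y_\ell,s_\ell)}}\;e^{\eta(M_{f,\ell}-M_{f^\star,\ell})}.$$
Then $\Phi_0=|\mathcal F|$ and $\Phi_T\ge1$, and $q_t$ is proportional to the summands of $\Phi_{t-1}$.

Given $y_t$, the new square root has mean $1-\frac12D^2(P_f(\cdot\mid y_t,s_t),P_\star(\cdot\mid y_t,s_t))$. For $|z|\le1$ we have $\frac12\le e^{\eta z}\le1+\eta z+\eta^2$. Therefore
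$$\mathbb E_t[\Phi_t/\Phi_{t-1}]\le1-\eta\Delta_t+\eta^2-I_t/4.$$
So $\Phi_t\exp\big(\sum_{\ell\le t}(\eta\Delta_\ell-\eta^2+I_\ell/4)\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_t(\Delta_t+81nI_t)\le\Lambda/\eta+\eta T.$$
Combining this with Azuma's inequality gives, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)\le324n\Lambda+28T\epsilon_n+\sqrt{2T\Lambda}.$$
Substituting $n$ proves the theorem. ∎

### B.3 Intended Responses

Let $(f,y)\sim\nu$ and $x\sim P_f(\cdot\mid y)$. Write $R$ for the law of $x$ and $R_f$ for its law given $f$. Set
$$J=\mathbb E\,D^2(R_f,R),\qquad\kappa^2=2(C+4\log n+3).$$

**Lemma 8.** For every $\nu$, $f^\circ$ and $n$,
$$\mathbb E_{(f,y)\sim\nu}\mathrm{TV}\big(P_f(\cdot\mid y),P_\circ(\cdot\mid y)\big)\le216\,\kappa\big(n(I_\circ+J)+\epsilon_n\big).$$

*Proof.* In Steps 1 and 2 we fix $(f,y)$ and abbreviate $P=P_f(\cdot\mid y)$ and $P_\circ=P_\circ(\cdot\mid y)$.

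*Step 1: a stopped test.* Let $\sigma$ be the first $h$ with $P(x^{\le h})>2P_\circ(x^{\le h})$, or $H$ if there is none. Let $\mathcal E=\{x:P(x^{\le\sigma})>P_\circ(x^{\le\sigma})\}$. Then
$$\mathrm{TV}(P,P_\circ)=\mathbb E_P\Big(1-\frac{P_\circ(x)}{P(x)}\Big)_+\le2\,\mathbb E_P\Big(1-\frac{P_\circ(x^{\le\sigma})}{P(x^{\le\sigma})}\Big)_+=2\big(P(\mathcal E)-P_\circ(\mathcal E)\big).$$
The inequality holds because the two integrands agree when $\sigma=H$, and the second exceeds $1/2$ otherwise.

Let $V(u)$ be the probability that the prefix $u$, continued with $p_\circ(\cdot\mid\cdot,y)$, ends in $\mathcal E$. Put $v_h(a)=V(x^{<h}a)-V(x^{<h})$.

Let $\rho(x)\propto\max_zP_{f^\circ}(x\mid z)$, and let $r_h=\rho(\cdot\mid x^{<h})$, defined arbitrarily on null prefixes. Note that $r_h$ does not depend on $(f,y)$. Define
$$G_k=\sum_{h\le k}\langle p^y_{f,h}-p^y_{\circ,h},v_h\rangle,\qquad A_k=\sum_{h\le k}D^2(p^y_{\circ,h},r_h),\qquad B_k=\sum_{h\le k}\langle p^y_{\circ,h},v_h^2\rangle.$$
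Each is a function of $x^{<k}$.

Since $P_\circ\le e^C\rho$, Lemma 12 gives $\mathbb E_{P_\circ}e^{A_H/2}\le e^{C/2}$. Lemma 13 gives $\mathbb E_{P_\circ}e^{B_H/2}\le2$. By Markov's inequality,
$$P_\circ(A_H+B_H>C+4\log n)\le3/n.\tag{4}$$

*Step 2: the cutoff.* Let $\tau$ be the first $k$ at which $k=\sigma$, or $|G_k|>1$, or $A_k+B_k>C+4\log n$.

The event $\{\tau\ge k\}$ is determined by $x^{<k}$ and implies $P(x^{<k})\le2P_\circ(x^{<k})$. Let $0=W_0\le W_1\le\cdots\le W_H$, with each $W_k$ a function of $x^{<k}$. Changing measure in each increment gives
$$\mathbb E_PW_\tau\le2\,\mathbb E_{P_\circ}W_H.\tag{5}$$
Take $W_k=\mathbf 1\{A_k+B_k>C+4\log n\}$. With (4), this shows $P(\tau<\sigma)\le P(|G_\tau|>1)+6/n$.

Under $P$, the process $V(x^{\le k})-G_k$ is a martingale that starts at $P_\circ(\mathcal E)$. Also, $V(x^{\le\sigma})$ is the indicator of $\mathcal E$. Hence
$$P(\mathcal E)-P_\circ(\mathcal E)\le\mathbb E_PG_\tau+P(\tau<\sigma).$$
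Since $|G_\tau|\le2$, we obtain
$$\mathrm{TV}(P,P_\circ)\le6\,\mathbb E_P[1\wedge|G_\tau|]+12/n.\tag{6}$$

*Step 3: decoupling.* Each increment of $A_k+B_k$ is at most 3, so $A_\tau+B_\tau\le\kappa^2/2$. By (2), $\sum_{h\le\tau}\langle r_h,v_h^2\rangle\le2B_\tau+2A_\tau\le\kappa^2$. Thus (1) holds with $L=1$.

Apply Lemma 6 to the conditional law of $(f,y,\tau,v)$ given $x$, and average over $x\sim R$:
$$\mathbb E[1\wedge|G_\tau|]\le3\kappa\big(n\,\mathbb E[1\wedge Z_{\tau'}(f,y')]+\epsilon_n\big).\tag{7}$$
On the right, $(f,x)$ has law $\nu(f)R_f(x)$. The pair $(f',y')$ is a fresh draw from the posterior given $x$, and $\tau'$ is its cutoff.

Suppose that $R_f$ were replaced by $R$. Then $f$ would be independent of $(f',y',x)$, with $(f',y')\sim\nu$ and $x\sim P_{f'}(\cdot\mid y')$. Apply (5) to the pair $(f',y')$ with $W_k=1\wedge Z_k(f,y')$, and then apply Lemma 12. This bounds the modified expectation by $6I_\circ$.

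By (2) with $a=R_f(x)$ and $b=R(x)$, the actual expectation is at most $12I_\circ+2J$. Substituting into (7) and (6) proves the lemma. ∎

**Lemma 9.** Let $(f,y^\dagger)\sim\nu$ and $x\sim P_f(\cdot\mid y^\dagger)$. Draw $y$ afresh from the posterior of $y^\dagger$ given $x$, and draw $x'\sim P_f(\cdot\mid y)$. Let $\mathcal I$ be the mutual information between $f$ and $(x,y,x')$. With $\beta=23000\,\kappa$,
$$\mathbb E\,\phi\big(P_f(x\mid y^\dagger),P_f(x\mid y)\big)\le\beta(n\mathcal I+\epsilon_n).$$

*Proof.* Draw $f^\circ$ from the marginal of $\nu$, independently of everything else. Let $\bar I=\mathbb E I_\circ$, and let $\mathcal T$ be the left side of Lemma 8 averaged over $f^\circ$.

Given $(x,f^\circ)$, the responses $y^\dagger$ and $y$ are exchangeable. Since $\phi$ is antisymmetric, $\mathbb E\,\phi(P_\circ(x\mid y^\dagger),P_\circ(x\mid y))=0$.

We have $|\phi(a,b)-\phi(a',b)|\le2|\phi(a,a')|$. For $b>0$ this follows from $(a+b)(a'+b)\ge b(a+a')$, and for $b=0$ it is immediate. Put $\omega(z)=|\phi(P_f(x\mid z),P_\circ(x\mid z))|$. The left side of the lemma is then at most $2\,\mathbb E\,\omega(y^\dagger)+2\,\mathbb E\,\omega(y)$.

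If $x$ is drawn from either $P_f(\cdot\mid z)$ or $P_\circ(\cdot\mid z)$, the mean of $\omega(z)$ is at most twice their total variation distance. So $\mathbb E\,\omega(y^\dagger)\le2\mathcal T$.

For $\omega(y)$, the law of $(f,x,y)$ is $\nu(f)R_f(x)\nu(y\mid x)$. We change it twice.

1. Replacing $R_f$ by $R$ costs at most $\sqrt J$ in total variation. Afterwards $(x,y)$ is independent of $f$, with law $\sum_{f'}\nu(f',y)P_{f'}(x\mid y)$.
2. Replacing that law by $\nu(y)P_\circ(x\mid y)$ costs at most $\mathcal T$, on average over $f^\circ$.

Under the final law, $\omega(y)$ has mean at most $2\sqrt{\bar I}$. The left side of the lemma is therefore at most
$$6\mathcal T+2\sqrt J+4\sqrt{\bar I}.\tag{8}$$

It remains to compare $J$ and $\bar I$ with $\mathcal I$. Let $O_f$ be the law of $(x,y,x')$ given $f$, and let $O$ be its mean. Since $D^2\le\mathrm{KL}$, both $J$ and $\mathbb E D^2(O_f,O)$ are at most $\mathcal I$.

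Define $O'_f(x,y,x')=R(x)\nu(y\mid x)P_f(x'\mid y)$. Then $D(O'_f,O_f)=D(R,R_f)$ and $\bar I=\mathbb E D^2(O'_f,O'_\circ)$. The triangle and Minkowski inequalities give $\sqrt{\bar I}\le4\sqrt{\mathcal I}$.

By Lemma 8, (8) is at most $1296\kappa(17n\mathcal I+\epsilon_n)+18\sqrt{\mathcal I}$. Finally, $2\sqrt{\mathcal I}\le n\mathcal I+1/n$. ∎

**Proof of Theorem 5.** Set $n=\big\lceil\sqrt{dT\log(HT)/\log|\mathcal F|}\big\rceil$ and $\gamma=\beta n$. We may assume $T\ge d\log|\mathcal F|\log(HT)$. Then $d,n=O(T)$, so $\kappa^2=O(C+\log T)$ and $\epsilon_n=O(d\log(HT)/n)$.

Fix a round and a distribution $\nu$ over $(f,y^\dagger)$. Let $\pi$ be the policy of Lemma 9. Let $\Psi$ be the posterior of $f$, mixed with the uniform distribution at weight $\alpha\in(0,1)$. Then
$$\mathbb E\log\frac{\Psi(f\mid x,y,x')}{q_t(f)}\ge\log(1-\alpha)+\mathcal I+\mathrm{KL}(\nu_{\mathcal F}\|q_t),$$
where $\nu_{\mathcal F}$ is the marginal of $f$. Letting $\alpha\to0$ and using Lemma 9 gives $\inf_{\pi,\Psi}\mathbb E_\nu\Gamma_t\le\beta\epsilon_n$.

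The cost vectors of finite mixtures form a convex subset of $\mathbb R^{\mathcal F\times\mathcal Y}$, and $\nu$ ranges over a compact simplex. By the minimax theorem, the mixture chosen by Algorithm 2 has cost at most $\beta\epsilon_n+1/T$ against every pair. In particular, this holds for $(f^\star,y_t^\dagger)$.

Summing over rounds, the logarithms telescope:
$$\mathbb E\,\mathrm{Duel}(T)\le\gamma\,\mathbb E\log\frac{q_{T+1}(f^\star)}{q_1(f^\star)}+\beta T\epsilon_n+1\le\beta\big(n\log|\mathcal F|+T\epsilon_n\big)+1.$$
Substituting $n$ and $\beta$ proves the theorem. ∎

## Appendix C: Useful Lemmas

These facts are standard.

**Lemma 10 (Barycentric spanners; Awerbuch and Kleinberg, 2008).** Every finite set of vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$. Consequently, a channel $P(x\mid y)$ of rank $k$ satisfies $\sum_x\max_yP(x\mid y)\le k$.

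*Proof.* Take a basis of maximal absolute determinant and apply Cramer's rule. For the second claim, let $b_1,\dots,b_k$ index such a basis of the columns. Then $P(x\mid y)\le\sum_iP(x\mid b_i)$, and we sum over $x$. ∎

**Lemma 11 (Abbasi-Yadkori et al., 2011, Lemma 11).** Let $g_1,\dots,g_N\in\mathbb R^d$ satisfy $\|g_i\|^2\le d$. For $\lambda>0$, let $\Sigma_i=\lambda I+\sum_{j<i}g_jg_j^\top$. Then
$$\sum_i\big(1\wedge\|g_i\|^2_{\Sigma_i^{-1}}\big)\le2d\log(1+N/\lambda).$$

**Lemma 12.** Let $P,P'$ be laws on $\mathcal V^H$ with next-token kernels $p,p'$. Let $Z(x)=\sum_hD^2(p(\cdot\mid x^{<h}),p'(\cdot\mid x^{<h}))$. Then
$$\sum_x\sqrt{P(x)P'(x)}\,e^{Z(x)/2}\le1,\qquad\mathbb E_P[1\wedge Z]\le3D^2(P,P').$$

*Proof.* At each prefix, $\sum_a\sqrt{p(a)p'(a)}=1-D^2(p,p')/2\le e^{-D^2(p,p')/2}$. Summing out the tokens from last to first proves the first claim.

Since $e^{Z/2}\ge1+Z/2$, the first claim implies $\sum_x\sqrt{PP'}\,Z\le D^2(P,P')$. The second claim now follows from $P\le2\sqrt{PP'}+(\sqrt P-\sqrt{P'})^2$. ∎

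**Lemma 13.** Let $V_0,\dots,V_H$ be a martingale in $[0,1]$, and let $B_k$ be the sum of the conditional variances of its first $k$ increments. Then $\mathbb E\,e^{B_H/2}\le2$.

*Proof.* Let $U_k=2-V_k^2\in[1,2]$ and $b_k=B_k-B_{k-1}$. The conditional mean of $U_k$ is $U_{k-1}-b_k\le U_{k-1}e^{-b_k/2}$. So $U_ke^{B_k/2}$ is a supermartingale, and $\mathbb E\,e^{B_H/2}\le\mathbb E\,U_0\le2$. ∎
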